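# Optimal expectation bounds for order statistics from independent nonnegative random variables with unequal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible upper bound for the expectation of the $k$th smallest of $n$ independent nonnegative random variables with arbitrary prescribed means, for all $k<n$. The bound is attained by variables that take only one positive value each, and these values are governed by two thresholds: the variables with the smaller means use the higher threshold, and the others use the lower one. The result also holds under a common upper bound on the variables. In the unbounded case, one threshold suffices for all choices of the means exactly when $k\le2$. For the second largest observation we obtain a simpler formula.

## 1. Introduction

Sharp bounds for expected order statistics go back to Moriguti (1953), Hartley and David (1954) and Gumbel (1954), who considered independent, identically distributed (iid) random variables (rv's) with known mean and variance; see Rychlik (2001) for later developments. Unequal marginal constraints have mostly been studied under arbitrary dependence, where the feasible joint laws form a convex set (Arnold and Groeneveld 1979; Bertsimas, Natarajan and Teo 2006; Lin, Sun and Wang 2026). Under independence this convexity is lost.

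For nonnegative rv's the means alone yield a bound. Papadatos (1997) found the optimal bound for $\mathbb EX_{k:n}$ in the iid case, and Papadatos (2018) extended it to other moments. The latter paper also allows independent rv's with unequal means, for the sample minimum and for the moment of order $n+1-k$. As far as the expectation is concerned, this covers $k=1$ and $k=n$.

Here we settle all the intermediate ranks. In reliability terms, the question is how long an $(n+1-k)$-out-of-$n$ system with independent components can last on average, given only the mean lifetime of each component. The answer is a maximum over one integer and two real parameters, whatever the size of the system.

The general theory of Hoeffding (1955) reduces such problems to two-point marginals, but leaves $2n$ parameters in a nonconvex problem. The closest analogue is the conjecture of Samuels (1966) on tail probabilities of sums, proved by Ling (2026) and refined by Han and Nie (2026). There, some of the extremal rv's are constant and the others share one two-point support. For order statistics a second nondegenerate group appears. Our proof uses the classical supporting-line argument for moment problems and properties of Bernoulli sums, and it does not depend on those results.

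Section 2 shows that there are extremal rv's with one positive value each. Section 3 locates these values and contains the main result, with examples on the role of the second threshold. Section 4 treats the second smallest and the second largest observation.

## 2. Extremal populations in the independent case

Fix $1\le k\le n$, a bound $c\in(0,\infty]$ and finite numbers $0<\mu_1\le\cdots\le\mu_n\le c$. Put $r=n+1-k$, so that $X_{k:n}$ is the $r$th largest observation. If $c=\infty$ we assume $k<n$; in the excluded case the optimal bound is $\sum\mu_i$ (Papadatos 2018, Theorem 1).

A *Bernoulli sum* is a finite sum of independent Bernoulli rv's with parameters in $[0,1]$. Write $S\preceq S'$ if the law of $S'$ is obtained from that of $S$ by increasing parameters or adding summands. We use three known facts.

* **(F1)** The support of $S$ is an interval of integers, on which $(l+1)\mathbb P(S=l+1)/\mathbb P(S=l)$ is nonincreasing (Newton's inequalities). In particular, $S$ is log-concave.
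* **(F2)** If $S\preceq S'$, then $\mathbb P(S=l+1)\mathbb P(S'=l)\le \mathbb P(S=l)\mathbb P(S'=l+1)$ for all $l$ (Shaked and Shanthikumar 2007, Section 1.C).
* **(F3)** Every mode of $S$ is within distance one of $\mathbb ES$ (Darroch 1964).

Set $\kappa(S)=\mathbb P(S=r-2)-\mathbb P(S=r-1)$, and call $S$ *small* if $\kappa(S)>0$. For an independent Bernoulli rv $J$ with parameter $p$,
$$\mathbb P(S+J=r-1)=\mathbb P(S=r-1)+p\,\kappa(S).\tag{1}$$

**Lemma 1.** *Let $r\ge2$, and let $S$ be a Bernoulli sum with $\mathbb P(S\ge r-2)>0$.*

(i) *If $S\preceq S'$ and $S'$ is small, then $S$ is small and $\mathbb P(S=r-1)\le\mathbb P(S'=r-1)$.*

(ii) *If $\mathbb P(S+W=r-1)>\mathbb P(S=r-1)$ for some nonnegative integer rv $W$ independent of $S$, then $S$ is small.*

**Proof.** (i) The support of $S$ starts no later than that of $S'$, so it contains $r-2$. Then (F2) with $l=r-2$ shows that $S$ is small. Consequently $\kappa(R)\ge0$ for every $R\preceq S'$, since $\kappa(R)=0$ if $R$ cannot reach $r-2$. The inequality follows from (1) on raising the parameters one at a time.

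(ii) Some $l<r-1$ satisfies $\mathbb P(S=l)>\mathbb P(S=r-1)$. Thus $r-2$ is in the support, and log-concavity rules out $\mathbb P(S=r-2)\le\mathbb P(S=r-1)$. $\Box$

Let $v$ be the supremum of $\mathbb EX_{k:n}$ over independent rv's with $0\le X_i\le c$ and $\mathbb EX_i\le\mu_i$. This class of laws is weakly compact. On it $X_{k:n}$ is uniformly integrable: either $c<\infty$, or $r\ge2$ and
$$\mathbb E(X_{k:n})^r\le\sum_{i_1<\cdots<i_r}\mu_{i_1}\cdots\mu_{i_r}$$
by Papadatos (2018, Theorem 1). Hence $v$ is attained.

It is also attained by finitely supported rv's. Indeed, with the other marginals fixed, the objective has the form $\mathbb E\varphi(X_i)$, and $(\mathbb EX_i,\mathbb E\varphi(X_i))$ is a finite convex combination of points $(x,\varphi(x))$.

Call an rv *pure* if it takes at most one positive value. We select a finitely supported maximizer by three successive rules.

1. The number of impure coordinates is minimal.
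2. Subject to this, the set $\Gamma$ consisting of $0$ and all the atoms has minimal cardinality.
3. Among the maximizers carried by this $\Gamma$ and obeying rule 1, which form a compact set, $\sum\mathbb EX_i^2$ is maximal.

Let $M=\max\Gamma>0$. Then $\mathbb P(X_{k:n}=M)>0$, since otherwise truncation at the preceding point of $\Gamma$ would violate rule 2. So at least $r$ variables have an atom at $M$. Let $d$ of them be identically $M$. If $d\ge r$, then $v=M\le\mu_k$; we call this the *trivial case*.

Suppose that $d<r$. For each $i$, with positive probability exactly $r-1$ of the other variables equal $M$. Moving mass of $X_i$ up to $M$ would therefore strictly increase the objective. It follows that either $X_i\equiv M\le\mu_i$, or $\mathbb EX_i=\mu_i<M$.

We delete the $d$ variables of the first kind and replace $(n,r)$ by $(n-d,r-d)$. This changes neither $k$ nor, for variables with values in $[0,M]$, the order statistic. **Until Theorem 1, we work with this reduced maximizer and the new value of $r$.** It is optimal among all independent $[0,M]$-valued rv's with the same means.

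Put $R_i(t)=\mathbb P(X_i>t)$ and $N(t)=\#\{i:X_i>t\}$. Let $N_i(t)$ and $N_{ij}(t)$ be the same count with $i$, respectively $i$ and $j$, omitted. Define the right-continuous step functions
$$z(t)=\mathbb P(N(t)=r-1),\qquad \psi_i(t)=\mathbb P(N_i(t)=r-1),\qquad \kappa_{ij}(t)=\kappa(N_{ij}(t)).$$
For $t<M$, all these counts reach $r-2$ with positive probability, as Lemma 1 requires. We have
$$\mathbb EX_{k:n}=\int_0^M\mathbb P(N(t)\ge r)\,dt=\int_0^M\big[\mathbb P(N_i(t)\ge r)+R_i(t)\psi_i(t)\big]dt.\tag{2}$$
Thus $X_i$ maximizes $\mathbb E\Phi_i(X)$ among the laws on $[0,M]$ with mean $\mu_i$, where $\Phi_i(x)=\int_0^x\psi_i$.

**Lemma 2.** *Each $X_i$ takes at most two values, $a_i\le b_i$. There is a number $\lambda_i$ such that both maximize $\Phi_i(x)-\lambda_ix$ on $[0,M]$. In particular, at an atom $t>0$ of $X_i$ we have $\psi_i(t-)\ge\lambda_i$, and also $\lambda_i\ge\psi_i(t)$ if $t<M$. Moreover, at an atom $t\in(0,M)$,*
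$$\psi_i(t-)>\psi_i(t)\tag{3}$$
*whenever $X_i$ is nonconstant or $t$ is the smallest positive point of $\Gamma$.*

**Proof.** Let $\lambda_i$ be the slope of a supporting line at $\mu_i$ to the least concave majorant of $\Phi_i$. The optimal laws are exactly those with mean $\mu_i$ carried by the set $C$ of maximizers of $\Phi_i(x)-\lambda_ix$. If $X_i$ had three atoms, we could spread the middle one over the other two, preserving the mean. This contradicts rule 3.

If (3) fails, both sides equal $\lambda_i$, so $C$ contains the two neighbours of $t$ in $\Gamma$. If $X_i$ is impure, spread its atom at $t$ over these neighbours. If $X_i$ is pure, then $0\in C$, because either $0$ is an atom or $\psi_i=\lambda_i$ on $[0,t)$. In that case replace $X_i$ by the pure law with the same mean whose positive value is the upper neighbour. Either change contradicts rule 3. $\Box$

If $\Gamma=\{0,M\}$, all variables are pure and have the same positive value. Otherwise (3) forces $r\ge2$, because $\psi_i$ is nondecreasing when $r=1$.

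**Lemma 3.** *All the $X_i$ are pure.*

**Proof.** If $X_i$ is impure, then $\psi_i$ has an upward jump in $(a_i,b_i)$. Otherwise $\Phi_i$ would be concave on $[a_i,b_i]$, and replacing $X_i$ by $\mu_i$ would violate rule 1.

Choose an impure $X_i$ for which $a=a_i>0$ is largest. Pass from $N_i(a-)$ to $N_i(a)$ by lowering one parameter at a time. By (3), the probability of the value $r-1$ decreases at some step, say that of index $j$. Then $X_j$ has an atom at $a$, and $N_{ij}(a)$ is small by (1) and Lemma 1(i).

If $b_j=a$, then $N_i(a)=N_{ij}(a)$ is small, so $\psi_i$ is nonincreasing on $[a,M)$. This was excluded above. Hence $X_j$ is impure too, with $a_j=a$. Interchanging $i$ and $j$ if necessary, assume $R_i(a)\ge R_j(a)$.

Take $s\in(a,b_i)$ with
$$\psi_i(s-)<\psi_i(s).\tag{4}$$
Some $X_l$, $l\ne i$, has an atom at $s$. By the choice of $a$, every variable with an atom at $s$ has $s$ as its largest value. In particular, $N_i(s)\preceq N_{il}(s-)$. If $N_{il}(s-)$ were small, Lemma 1(i) and (1) would give
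$$\psi_i(s)\le\mathbb P(N_{il}(s-)=r-1)\le\psi_i(s-),$$
contrary to (4). Thus $\kappa_{il}(s-)\le0$.

On the other hand, $N_{ij}(s-)$ is small, so $N_{il}(s-)\preceq N_{ij}(s-)$ is impossible. Therefore $l\ne j$ and
$$R_l(s-)<R_j(s-)\le R_i(a)=R_i(s-)<1.$$
So $X_l$ is nonconstant, and (3) yields $\psi_l(s-)>\psi_l(s)=z(s)$. Now $N_l(s-)$ is $N(s)$ plus an independent count. By Lemma 1, $N(s)$ is small and $z(s)\ge\psi_i(s)$. Finally, (1) gives
$$\psi_i(s-)-\psi_l(s-)=\big(R_l(s-)-R_i(s-)\big)\kappa_{il}(s-)\ge0.$$
Together these inequalities give $\psi_i(s-)>\psi_i(s)$, contradicting (4). $\Box$

## 3. Expectation bounds for arbitrary means

We now know that $X_i=b_i$ with probability $p_i=\mu_i/b_i$, and $X_i=0$ with probability $q_i=1-p_i$. Let $b=\min_ib_i$. In the auxiliary results below we assume $b<M$, and put
$$I_b=\{i:b_i=b\},\qquad I_M=\{i:b_i=M\},$$
$$A=\#\{i\in I_b:X_i=b\},\qquad U=N(b),\qquad T=N(M-).$$
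On $[0,b)$ we have $N(t)=U+A$, with $U$ and $A$ independent. The sum $T$ has at least $r$ summands, all nondegenerate, so the numbers
$$y=\mathbb P(T=r-1),\qquad \theta=\frac{r\,\mathbb P(T=r)}{\mathbb P(T\ge r)}$$
are positive.

By (3),
$$\psi_l(0)>\psi_l(b)=z(b),\qquad l\in I_b.\tag{5}$$
Hence $|I_b|\ge2$, and $U$ is small by Lemma 1(ii). By Lemma 1(i), on $[b,M)$ the functions $z$ and $\psi_i$ are nonincreasing, and $\psi_i\le z$, $z\ge y$, $\kappa_{ij}>0$.

For a nonconstant $X_i$, Lemma 2 shows that $\lambda_i$ is the average of $\psi_i$ over $[0,b_i)$, and that $\lambda_i\le\psi_i(b_i-)$. If also $b_i>b$, it follows that
$$\psi_i(0)\le\lambda_i\le\psi_i(t),\qquad b\le t<b_i.\tag{6}$$

The next lemma comes from moving a whole group of atoms at once.

**Lemma 4.** *We have*
$$\mathbb P(U<r\le U+A)\le\mathbb E[A;\,U+A=r],\tag{7}$$
$$\frac1M\int_0^Mz(t)\,dt\le\frac y\theta,\tag{8}$$
$$q_j<1/\theta\quad\text{for all }j\notin I_M.\tag{9}$$

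**Proof.** Move the positive value of all variables in $I_b$ to $b+h$, keeping their means. By (2), the right derivative of the objective at $h=0$ is
$$\mathbb P(U+A\ge r)-\mathbb P(U\ge r)-\sum_{l\in I_b}p_l\psi_l(0).$$
It is nonpositive, and the sum equals $\mathbb E[A;U+A=r]$. This proves (7).

Similarly, move the positive value of all variables in $I_M$ to $M-h$. This is possible since $\mu_i<M$, and it yields
$$\sum_{i\in I_M}\frac{p_i}M\int_0^M\psi_i(t)\,dt\le\mathbb P(T\ge r).$$
For $i\in I_M$ and $t<M$ we have $z(t)=q_i\psi_i(t)+p_i\mathbb P(N_i(t)=r-2)$. Applying (F2) to $N_i(M-)\preceq N_i(t)$ therefore gives $\psi_i(t)\ge\psi_i(M-)z(t)/y$. Since $\sum_{I_M}p_i\psi_i(M-)=r\mathbb P(T=r)$, we obtain (8).

In (9) we may assume $q_j>0$. On $[0,b_j)$ we have $z\ge q_j\psi_j$, and the average of $\psi_j$ there is $\lambda_j\ge z(b_j)\ge y$. On $[b_j,M)$ we have $z\ge y>q_jy$. Thus the left side of (8) exceeds $q_jy$. $\Box$

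The following inequality for Bernoulli sums will exclude a third nondegenerate group. Its statement does not refer to the maximizer.

**Lemma 5.** *Let $T\preceq V$ be Bernoulli sums, with $V$ small and $\mathbb P(T=r)>0$, and put $\theta=r\mathbb P(T=r)/\mathbb P(T\ge r)$. Let $J$ be Bernoulli with parameter $p=1-q$, where $0<q<\min\{1/2,1/\theta\}$. Let $A$ be a bounded nonnegative integer rv, not identically zero. Suppose that $V,J,A$ are independent, and put $U=V+J$. If $\mathbb P(V+A=r-1)\le\mathbb P(V=r-1)$, then*
$$\mathbb P(U<r\le U+A)>\mathbb E[A;\,U+A=r].$$

**Proof.** Write $v_l=\mathbb P(V=l)$, and let $\nu\le r-2$ be the largest mode of $V$. Put
$$L=r-1-\nu\ge1,\qquad \delta_l=v_{r-l}-v_{r-l-1},\qquad \varepsilon=q(L+1)-1>-1.$$
By (F1), $\delta_l<0$ for $1\le l\le L$ and $\delta_l\ge0$ for $l>L$.

We must show that $\mathbb ED(A)>0$, where
$$D(a)=\mathbb P(r-a\le U<r)-a\,\mathbb P(U=r-a)=\sum_{l=1}^{a-1}l\,(q\delta_l+p\delta_{l+1}).$$
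Set $Q(a)=D(a)-pL(v_{r-1}-v_{r-1-a})$. Then $Q(0)=0$, and $\mathbb ED(A)\ge\mathbb EQ(A)$ by hypothesis. So it is enough to prove $Q(a)>0$ for $a\ge1$. Since $v_{r-1}-v_{r-1-a}=\delta_1+\cdots+\delta_a$,
$$Q(a)=\sum_{l=1}^{a-1}(l-L+\varepsilon)\delta_l+p(a-1-L)\delta_a.\tag{10}$$
If $\varepsilon<0$, every term is nonnegative, and the one containing $\delta_1$ is positive.

Suppose that $\varepsilon\ge0$. Then $L\ge2$, because $q<1/2$. Define $\tau<1$ by $(\nu+1)v_{\nu+1}/v_\nu=\nu+\tau$. By (F2) and (F1), for $l\ge r$ in the support of $T$,
$$\frac{\mathbb P(T=l+1)}{\mathbb P(T=l)}\le\frac{v_{l+1}}{v_l}\le\frac{\nu+\tau}r.$$
Summing a geometric series gives $\theta\ge r-\nu-\tau=L+1-\tau$. Hence $0\le\varepsilon<\tau/(L+1-\tau)$, so that $0<\tau<1$ and $\varepsilon<\tau/2$.

The only term of (10) that can be negative is now $\varepsilon\delta_L$, which occurs when $a>L$. The preceding term outweighs it. Indeed,
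$$\varepsilon|\delta_L|=\varepsilon v_{\nu+1}\frac{1-\tau}{\nu+\tau}\le v_{\nu+1}\frac{1-\tau}{2(\nu+1)}\le v_{\nu+1}\frac{2-\tau}{2(\nu+2)}<(1-\varepsilon)|\delta_{L-1}|,$$
where the last step uses $v_{\nu+2}\le v_{\nu+1}(\nu+\tau)/(\nu+2)$. For $a\le L$ all terms of (10) are positive. Thus $Q(a)>0$ for every $a\ge1$. $\Box$

**Lemma 6.** *If $b<b_j<M$, then $X_j$ is constant.*

**Proof.** Suppose that $q_j>0$. By (3), there is another index $j'$ with $b_{j'}=b_j$. We first note that
$$r\mathbb P(T\ge r)\le\mathbb E[T;T\ge r]=\sum_{i\in I_M}p_i\mathbb P(N_i(M-)\ge r-1)\le r\mathbb P(T=r)+\mathbb ET\;\mathbb P(T\ge r).$$
Thus $\theta\ge r-\mathbb ET$. Since $U$ is small, its modes are at most $r-2$, and (F3) gives
$$\mathbb ET+p_j+p_{j'}\le\mathbb EU\le r-1.$$
Together with (9), this yields $\theta\ge1+p_j+p_{j'}>3-2/\theta$. So $\theta>1$ and $(\theta-1)(\theta-2)>0$, whence $q_j<1/\theta<1/2$.

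Apply Lemma 5 with $V=N_j(b)$ and $J=\mathbf 1\{X_j>0\}$. Its last hypothesis reads $\psi_j(0)\le\psi_j(b)$, which holds by (6). Its conclusion contradicts (7). $\Box$

**Lemma 7.** *If $i\in I_M$ and $l\in I_b$, then $\mu_i\le\mu_l$.*

**Proof.** Put $\omega(t)=\mathbb P(N_{il}(t)=r-1)$, let $\bar\omega$ be its average over $[0,M)$, and abbreviate $\kappa=\kappa_{il}$. Both $\omega$ and $\kappa$ are constant on $[0,b)$, and $\omega=\psi_i$ on $[b,M)$.

If $\kappa(0)>0$, then (1) and Lemma 1(i) give $\psi_i(0)>\omega(0)\ge\omega(b)=\psi_i(b)$, contrary to (6). Hence $\kappa(0)\le0$. By (1) and (5),
$$\omega(0)\ge\psi_l(0)>z(b)\ge\omega(t),\qquad b\le t<M.$$
In particular, $\omega(0)>\bar\omega$.

Replace the pair $X_l,X_i$ by two pure rv's, one with mean $w<M$ and positive value $\max\{b,w\}$, the other with mean $x<M$ and positive value $M$. By (1) and (2), the objective equals a constant plus
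$$H(w,x)=\int_0^w\Big(\omega(t)+\frac xM\kappa(t)\Big)dt+x\bar\omega.$$
Now take $x=\mu_l$ and $w=\mu_i$, and suppose that $x<w$. The original pair corresponds to $H(x,w)$. Using $x\le b$ and $\lambda_i=\bar\omega+x\kappa(0)/M$, we get
$$H(w,x)-H(x,w)=\int_x^w\Big(\omega(t)+\frac xM\kappa(t)-\lambda_i\Big)dt.$$
For $t<b$ the integrand is $\omega(0)-\bar\omega>0$. For $t\ge b$ it is positive by (6) and $\kappa(t)>0$. This contradicts optimality. $\Box$

We are ready for the main result. Say that an rv with mean $\mu$ *has threshold* $t$ if its only positive value is $\max\{t,\mu\}$. For $t>\mu$ this is the two-point law that is extremal in Markov's inequality at $t$, and for $t\le\mu$ it is the constant $\mu$.

For $0\le m\le n$ and finite $0<b\le M\le c$, the *system* $(m,b,M)$ consists of independent rv's with means $\mu_1,\dots,\mu_n$, of which the first $m$ have threshold $M$ and the others have threshold $b$. Let $S$ and $S'$ be independent Bernoulli sums with parameters $\min\{1,\mu_i/M\}$, $i\le m$, and $\min\{1,\mu_i/b\}$, $i>m$, respectively. With $n$ and $r=n+1-k$ restored to their original meaning, define
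$$B(m,b,M)=b\,\mathbb P(S+S'\ge r)+\int_b^M\mathbb P\big(S+\#\{i>m:\mu_i>t\}\ge r\big)\,dt.$$

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent rv's with $0\le X_i\le c\le\infty$ and finite means $0<\mu_1\le\cdots\le\mu_n$. Let $1\le k\le n$, with $k<n$ if $c=\infty$. Then*
$$\mathbb EX_{k:n}\le\max_{0\le m\le n}\ \max_{0<b\le M\le c,\ M<\infty}B(m,b,M).\tag{11}$$
*The maximum exists, and the system corresponding to any maximizing triple attains equality.*

**Proof.** For the system $(m,b,M)$ we have
$$B(m,b,M)=\mathbb E\min\{X_{k:n},M\}\le\mathbb EX_{k:n}\le v.$$
It therefore suffices to find a triple with $B(m,b,M)=v$.

Consider the maximizer selected in Section 2. In the trivial case, and also when $\Gamma=\{0,M\}$, we have $v=B(n,M,M)$.

In the remaining case, Lemmas 3 and 6 show that the variables in $I_M$ have threshold $M$ and all the other undeleted variables have threshold $b$. By Lemma 7, the means in $I_M$ do not exceed those in $I_b$. The latter are at most $b$, and all the remaining means exceed $b$. After relabelling equal means, $I_M=\{1,\dots,m\}$. The deleted variables are identically $M$ and have $\mu_i\ge M$. So the selected maximizer is the system $(m,b,M)$ truncated at $M$, and $v=B(m,b,M)$. $\Box$

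**Remark 1.** If $\mu_n<c<\infty$, applying Theorem 1 to the rv's $c-X_i$ gives the best possible lower bound for each expected order statistic. Applying it to $X_i^\alpha$, $\alpha>0$, gives the optimal bound for $\mathbb E(X_{k:n})^\alpha$ in terms of the moments $\mathbb EX_i^\alpha$. We make no claim about moments of order $\alpha\ne1$ in terms of the means.

We call $(n,M,M)$ a *one-threshold system*. The extremal iid populations of Papadatos (1997) are of this type, but in general such systems are not enough.

**Example 1.** Let $c=\infty$ and $3\le k\le n-1$. Take $k-1$ means equal to $1/(3k)$, two equal to $1$, and the remaining $n-k-1$ equal to $2$. In the system $(k-1,1,2)$ we have $X_{k:n}\ge1$ and $\mathbb P(X_{k:n}=2)>0$, so $v>1$.

Every one-threshold system, however, has $\mathbb EX_{k:n}\le1$. This is clear for $M\le1$. For $M>1$, put $p=1/M$ and $\lambda=(k-1)/(3k)<1/3$. Since $X_{k:n}$ is at most the second largest of $X_1,\dots,X_{k+1}$,
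$$\mathbb EX_{k:n}\le\frac1p\Big(p^2+2p(1-p)\lambda p+(1-p)^2\frac{(\lambda p)^2}2\Big)\le p+(1-p)\Big(2\lambda+\frac{\lambda^2}2\Big)\le1.$$

In Example 1 the second group consists of constants. By analogy with Samuels' problem one might expect that this can always be arranged, so that $b$ could be removed from (11). The next example shows that it cannot.

**Example 2.** Let $c=\infty$, $n=9$, $k=4$, and take the means
$$\tfrac27,\ \tfrac27,\ \tfrac27,\ 1-2\delta,\ 1-2\delta,\ 1-\delta,\ 1,\ 1,\ 1,$$
with $\delta>0$ small. Consider the systems in which the last $j$ variables are constant and the others have threshold $M$.

Within this family we may assume $M\le1$. For $j\ge4$ we have $X_{4:9}\le1$, so lowering $M$ to $1$ cannot decrease its expectation. For $j\le3$, let $Z$ be the number of zeros. Then $\mathbb EX_{4:9}\le M\mathbb P(Z\le3)$ for $M\ge1$, with equality at $M=1$. The derivative of this bound is $\mathbb P(Z\le3)-(6-j)\mathbb P(Z=3)$. It is negative, because $\mathrm{Bin}(3,5/7)\preceq Z$ and (F2) give $\mathbb P(Z\le3)/\mathbb P(Z=3)\le(7/5)^3<3$.

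We may also assume $j\le6$, since with six larger constants present a constant $2/7$ has the same effect as a zero. If $M\le1-2\delta$, then $X_{4:9}\le1-2\delta$.

It remains to take $M=1-t\delta$ with $0\le t\le2$. Now $X_{4:9}$ is the third largest of the first six variables. Condition on the number of nonzero variables among the first three, whose law is $(125,150,60,8)/343+O(\delta)$. This gives $\mathbb EX_{4:9}=1-K\delta/343+O(\delta^2)$, uniformly in $t$, with $K$ as follows.

| | $0\le t\le1$ | $1\le t\le2$ |
|---|---|---|
| $j\le4$ | $625-32t$ | $500+93t$ |
| $j=5$ | $650-57t$ | $500+93t$ |
| $j=6$ | $610+8t$ | $550+68t$ |

Thus $K\ge593$. The same computation for the system $(3,1-\delta,1)$ gives $K=3\cdot125+150+60=585$. For small $\delta$, therefore, every maximizing system in (11) has nondegenerate variables at two different thresholds.

## 4. The second smallest and the second largest observation

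For these two ranks the maximization in (11) reduces to one real parameter. Let $S_m(M)$ denote a Bernoulli sum with parameters $\min\{1,\mu_i/M\}$, $i\le m$. All maxima below are over finite $M$.

**Corollary 1.** *Under the assumptions of Theorem 1, if $k\le2$, the best possible bound is*
$$\mathbb EX_{k:n}\le\max_{0<M\le c}M\,\mathbb P\big(S_n(M)\ge n+1-k\big).\tag{12}$$
*For $c=\infty$ and each $k\in\{3,\dots,n-1\}$, inequality (12) fails for some independent nonnegative rv's.*

**Proof.** If $b<M$ in the reduced maximizer, then $|I_M|\ge r$ and $|I_b|\ge2$, so $k=n+1-r\ge3$. For $k\le2$ we therefore have $v=B(n,M,M)$. The second assertion follows from Example 1. $\Box$

**Example 3.** Consider the median of three, with $c=\infty$. Put $s_2=\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3$ and $s_3=\mu_1\mu_2\mu_3$. The function maximized in (12) increases up to $M=\mu_3$, and equals $s_2/M-2s_3/M^2$ afterwards. Hence the optimal bound is
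$$\mathbb EX_{2:3}\le\begin{cases}s_2^2/(8s_3),&\text{if }\mu_3(\mu_1+\mu_2)\le3\mu_1\mu_2,\\[2pt] \mu_1+\mu_2-\mu_1\mu_2/\mu_3,&\text{otherwise.}\end{cases}$$

For the second largest observation, the phenomenon of Example 2 does not occur.

**Theorem 2.** *Under the assumptions of Theorem 1, with $n\ge3$, the best possible bound for $\mathbb EX_{n-1:n}$ is the larger of*
$$\max_{0<M\le c}M\,\mathbb P(S_n(M)\ge2)$$
*and*
$$\max_{\mu_n\le M\le c}\Big\{\mu_{n-1}\mathbb P(S_{n-2}(M)=0)+\mu_n\mathbb P(S_{n-2}(M)=1)+M\,\mathbb P(S_{n-2}(M)\ge2)\Big\}.$$
*It is attained either by a one-threshold system, or by a system in which $X_{n-1}$ and $X_n$ are constant and the others have a common threshold.*

**Proof.** The expressions maximized are $B(n,M,M)$ and $B(n-2,\mu_{n-1},M)$, so neither exceeds $v$. We need only treat the case $b<M$ of Section 3.

In that case the reduced value of $r$ is at least $2$, so $r=2$ and no variable was deleted. Since $U$ is small, $\mathbb P(U=0)>0$, and no constant exceeds $b$. Lemma 6 gives $U=T$. Put
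$$x=\frac{\mathbb P(T=1)}{\mathbb P(T=0)}\in(0,1),\qquad \sigma=\frac{1+x}{1-x}.$$
By (F1), $\mathbb P(T=l+1)\le(x/3)\mathbb P(T=l)$ for $l\ge2$. Hence
$$\theta\ge2-2x/3>2-x>1.\tag{13}$$
Inequality (7) becomes
$$\sigma\,\mathbb P(A\ge3)\le\mathbb P(A=2).\tag{14}$$
Since $z\ge y>y/\theta$ on $[b,M)$, inequality (8) implies $z(0)<y/\theta$, that is,
$$\mathbb P(A=1)+x\,\mathbb P(A=0)<x/\theta.\tag{15}$$

Suppose that $|I_b|\ge3$. Let $q=1-p$ be the largest $q_l$ with $l\in I_b$, and put $\xi=q/p$. Applying (F2) to $\mathrm{Bin}(3,p)\preceq A$ gives $\mathbb P(A=2)\le3\xi\,\mathbb P(A=3)$. Combining this with (14), and (9) with (13), we obtain
$$\sigma/3\le\xi<1/(1-x).$$

Let $A'$ be $A$ without the chosen summand, and put $\gamma=\sigma-\xi>0$. Expanding (14) in terms of $A'$ gives $\mathbb P(A'=1)\ge\gamma\,\mathbb P(A'\ge2)$, so $\mathbb P(A'\le1)\ge\gamma/(1+\gamma)$. Since $p+xq\ge q$, the left side of (15) satisfies
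$$q\,\mathbb P(A'=1)+(p+xq)\,\mathbb P(A'=0)\ge\frac{q\gamma}{1+\gamma}=\frac{\xi(\sigma-\xi)}{1+\sigma+\xi(\sigma-\xi)}.$$
The last expression is an increasing function of the concave quantity $\xi(\sigma-\xi)$. Its minimum over $[\sigma/3,1/(1-x)]$ is therefore taken at an endpoint, and the two endpoint values are
$$\frac{(1+x)^2}{(2-x)(5-x)}\qquad\text{and}\qquad\frac x{2-x}.$$
The second exceeds $x/\theta$ by (13). The first exceeds $3x/(6-2x)\ge x/\theta$, because
$$(1+x)^2(6-2x)-3x(2-x)(5-x)=6-20x+23x^2-5x^3\ge6-20x+18x^2>0.$$
This contradicts (15).

Thus $|I_b|=2$, and by Lemma 7 we may take $I_b=\{n-1,n\}$. Conditioning on $T$ gives
$$v=\big(\mathbb P(T=0)-\mathbb P(T=1)\big)\,\mathbb E\min\{X_{n-1},X_n\}+\mathbb P(T=1)(\mu_{n-1}+\mu_n)+M\,\mathbb P(T\ge2).$$
The first coefficient is positive, so replacing $X_{n-1}$ and $X_n$ by their means does not decrease the objective. $\Box$

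**Remark 2.** Consider a second-price auction with independent values in $\{0,1\}$, where bidder $i$ has value $1$ with probability $\mu_i$. Suppose that each bidder receives an independent signal about her own value and bids her posterior mean. The possible bids are then all independent $[0,1]$-valued rv's with means $\mu_i$, so Theorem 2 with $c=1$ gives the maximal expected revenue. Bergemann et al. (2022) solved the corresponding problem for a general common prior and symmetric signals.
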